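# An Elementary Proof of Minimax Optimality under Local Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bonhomme and Weidner (2022) that their one-step estimator minimizes worst-case trimmed mean squared error among regular asymptotically linear estimators. The proof uses Taylor's formula and the inequalities of Hölder, Minkowski and Markov, and needs no normal approximation. One pointwise inequality handles the trimming for both estimators being compared, and one $L^2$ estimate yields both the bias and the variance. The argument covers more competitors and more trimming sequences than the original. We also show by example that a moment exponent, used in the original proof but missing from the displayed assumptions, cannot be dropped.

## 1 Introduction

A researcher who doubts her model faces a trade-off. An estimator that exploits the model has low variance, but it may be biased when the model is wrong. Bonhomme and Weidner (2022, BW hereafter) study this trade-off when specification error and sampling error are of the same order. They choose an influence function that minimizes an approximation to the worst-case mean squared error (MSE), and they use it in a one-step estimator. Their main result, Theorem 1, says that no regular asymptotically linear estimator has a smaller worst-case trimmed MSE, to first order.

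The work in that theorem lies in justifying the approximation uniformly over the neighborhood of the model. BW control the variance and the bias by separate arguments, one based on fractional powers of densities and the other on a weighted Hellinger condition. To control the trimming, they combine a Berry–Esseen bound from Petrov (1975), a moment inequality of Dharmadhikari and Jogdeo (1969), and a case analysis at logarithmic thresholds.

In this paper, we replace these steps by three observations. First, the product of an influence function and the square root of the density is nearly constant in $L^2$ over the neighborhood. This gives the variance and the bias together. Second, expanding the square of a normalized sum shows that rare events contribute little to its second moment. Third, the trimmed error lies between two simple expressions, so the triangle inequality bounds the risk from both sides. Each of our three lemmas has a proof of a few lines, and none relies on a result of BW.

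We need fewer conditions than BW on the model, on the remainder of the competing estimator, and on the trimming. Two of BW's moment conditions are displayed without the exponents that their proof uses, and we read them with those exponents. For one condition, BW's text states the intended exponent. For the other, we show that the theorem is false if the display is taken literally.

**Related work and outline.** The closest work is BW's proof, which is the only earlier proof of the theorem that we know of. We keep its plan of comparing each estimator with its linear part. Our treatment of the preliminary estimator is a condensed form of theirs, including the idea that a shrinking cutoff turns a first-moment bound into a second-moment bound.

Minimax MSE on shrinking neighborhoods is a standard topic in robust statistics (Rieder, 1994, Kohl *et al.*, 2010). There the rescaled loss is usually truncated at a fixed level, which is removed after the sample size has gone to infinity, so weak convergence suffices. In BW's theorem the level grows with the sample size, and weak convergence gives only a lower bound on the risk. Armstrong and Kolesár (2021), Candelaria and Zhang (2024) and Andrews *et al.* (2026) prove optimality results for other models or criteria.

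Two of our devices are classical. Differentiating an expectation by factoring a difference of densities through their square roots appears, for example, in Ibragimov and Has'minskii (1981, Chapter I). Splitting a squared sum into diagonal and off-diagonal terms is familiar from the theory of moment inequalities.

Section 2 describes the setting and states the theorem, Section 3 gives the example, and Section 4 concludes. The appendix contains the assumptions and the complete proof. Numbered items of BW refer to the October 2021 version of their paper.

## 2 Framework of analysis

### 2.1 Setup

The setting is that of BW. The observations $Y_1,\dots,Y_n$ are i.i.d. with density $f_{\beta_0,\pi}$ relative to a measure $dy$, and the target is a scalar $\delta_{\beta_0,\pi}$. The parameter $\beta_0\in\mathcal B$ is finite-dimensional, while $\pi$ may be infinite-dimensional. A reference model specifies $\pi=\pi(\gamma)$ for a finite-dimensional $\gamma\in\mathcal G$. Fix $\gamma_*$ and put $\pi_*=\pi(\gamma_*)$. Given a distance measure $d$, the true $\pi$ lies in the neighborhood
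$$\Gamma=\{\pi: d(\pi,\pi_*)\le\epsilon\},$$
which contains $\pi_*$. The size $\epsilon=\epsilon_n$ is of order $1/n$.

We suppress $\beta_0$ and write $f_\pi,\delta_\pi,\mathbb E_\pi,\mathrm P_\pi$, with a subscript $*$ when $\pi=\pi_*$. Let $\eta=(\beta,\gamma)$, $\eta_*=(\beta_0,\gamma_*)$ and $D(\eta)=\delta_{\beta,\pi(\gamma)}$.

Gradients in $\pi$ belong to a space $\mathcal T$ of linear forms, and $\langle\pi-\pi_*,u\rangle$ denotes the value of $u\in\mathcal T$ at $\pi-\pi_*$. This space carries a norm $\|\cdot\|_{\gamma_*}$, which is linked to $d$ by Assumption A1(iv). We write $s(y)$ and $\nabla_\pi\delta_*$ for the gradients of $\log f_\pi(y)$ and $\delta_\pi$ at $\pi_*$.

An influence function $h$ must satisfy the unbiasedness and local robustness constraints
$$\mathbb E_*h=0,\qquad \mathbb E_*\Big[h(Y)\,\nabla_\eta\log f_{\beta,\pi(\gamma)}(Y)\big|_{\eta=\eta_*}\Big]=\nabla D(\eta_*). \tag{1}$$
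BW's criterion, multiplied by $n$, is
$$J_n(h)=\epsilon n\,\|u(h)\|_{\gamma_*}^2+\mathbb E_*h^2,\qquad u(h)=\mathbb E_*[hs]-\nabla_\pi\delta_* .$$

Let $h_n^\circ(\cdot,\eta_*)$ minimize $J_n$ subject to (1), and define $h_n^\circ(\cdot,\eta)$ in the same way at other values of $\eta$. Given a preliminary estimator $\widehat\eta\in\mathcal B\times\mathcal G$, the minimum-MSE estimator is
$$\widehat\delta^{\rm MMSE}=D(\widehat\eta)+\frac1n\sum_{i=1}^n h_n^\circ(Y_i,\widehat\eta).$$

We maintain the background regularity under which BW work. The expectations above are well defined, with $u(h)\in\mathcal T$. The functions $D$ and $h_n^\circ(y,\cdot)$ are twice differentiable, and $\mathcal B\times\mathcal G$ is convex near $\eta_*$, as it is at an interior point. Finally, local robustness holds in its derivative form,
$$\nabla D(\eta_*)+\mathbb E_*\nabla_\eta h_n^\circ(Y,\eta_*)=0. \tag{2}$$
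This is BW's condition (3). In their framework it is equivalent to the second constraint in (1), by differentiating the unbiasedness constraint in $\eta$.

### 2.2 Heuristic derivation of the risk bound

Multiply the error of an asymptotically linear estimator by $\sqrt n$. The result is a linear statistic plus a remainder, and the worst-case second moment of the linear statistic is close to $J_n(h)$. Since $h_n^\circ$ minimizes $J_n$, only the remainders and the trimming stand in the way.

They matter differently for the two estimators. For the competitor we need a lower bound on the risk, so we may discard the rare event on which anything is large. For the minimum-MSE estimator we need an upper bound, and there the trimming caps the contribution of the remainder. Inequality (A1) in the appendix makes both statements exact.

### 2.3 Properties of the minimum-MSE estimator

For a cutoff $m_n>0$, define the worst-case trimmed MSE
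$$\mathrm{MSE}_n(\widehat\delta)=\sup_{\pi\in\Gamma}\mathbb E_\pi\Big[(\widehat\delta-\delta_\pi)^2\,\mathbf 1\{|\widehat\delta-\delta_\pi|\le m_n\}\Big].$$
We write $a\wedge b=\min(a,b)$.

**Theorem 1.** *Suppose that Assumptions A1 and A2 in the appendix hold. Consider estimators*
$$\widehat\delta=\delta_*+\frac1n\sum_{i=1}^n h_n(Y_i)+n^{-1/2}R_n,$$
*where $h_n$ satisfies (1) and, for some $\kappa>2$,*
$$\sup_{\pi\in\Gamma}\mathbb E_\pi|h_n|^\kappa=O(1),\qquad \sup_{\pi\in\Gamma}\mathbb E_\pi[R_n^2\wedge1]=o(1). \tag{3}$$
*If $m_n\to0$ and $\sqrt n\,m_n\to\infty$, then*
$$\mathrm{MSE}_n(\widehat\delta^{\rm MMSE})\le \mathrm{MSE}_n(\widehat\delta)+o(1/n).$$

This contains BW's Theorem 1. Their cutoff satisfies the stronger condition $\sqrt n\,m_n/\log n\to\infty$. Their conditions on $R_n$ say that both terms on the right of
$$R_n^2\wedge1\le R_n^2\,\mathbf 1\{|R_n|\le2\log n\}+\mathbf 1\{|R_n|>\log n\}$$
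have uniformly vanishing expectations, which gives the second part of (3).

Our Assumption A1 is a subset of theirs. Our Assumption A2 is theirs, with two exponents made explicit.

- BW's part (ii) displays a first moment of $\nabla_\eta h_n^\circ$. Their text describes the condition as a second-moment bound, and their proof uses it as one. So do we.
- BW's part (iii) displays a first moment of
$$H_n=\sup_{\eta\in\mathcal B\times\mathcal G}\Big|\frac1n\sum_{i=1}^n\nabla^2_{\eta\eta'}h_n^\circ(Y_i,\eta)\Big|,$$
where $|\cdot|$ is the spectral norm. The proof of their Lemma A3 invokes this condition to bound a moment of order $\chi/(\chi-2)$, where $\chi>2$ is the order of the moment assumed for $\widehat\eta$. We use that same order.

With only a first moment of $H_n$, our proof still covers cutoffs $m_n=O(n^{-1/3})$; see the remark at the end of the appendix. The next section shows that the conclusion can then fail for larger cutoffs.

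## 3 Illustration: a first moment of the Hessian is not enough

Let $\mathcal B=[-1,1]$ and $\beta_0=0$, with no parameter $\gamma$. Let $\pi$ be a scalar that affects neither $f$ nor $\delta$, and let $d$ be squared distance. An observation is $Y=(X,U,W)$, where $\mathrm P(W>w)=w^{-11/10}$ for $w\ge1$, so that $\mathbb EW=11$. Given $W$, the variables $X\sim\mathcal N(\beta,1)$ and $U\sim\mathcal N(\beta^2W,W)$ are independent.

Take $D(\beta)=\beta+\frac{44}3\beta^3$, whose derivative is the Fisher information $1+44\beta^2$. Since $u(h)=0$, the Cauchy–Schwarz inequality shows that the optimal influence function is the score,
$$h_n^\circ(Y,\beta)=X-\beta+2\beta(U-\beta^2W).$$
With bars denoting sample means, it follows that
$$\widehat\delta^{\rm MMSE}=\bar X+2\widehat\beta\,\bar U+\tfrac{44}{3}\widehat\beta^3-2\widehat\beta^3\,\bar W. \tag{4}$$

At $\beta_0$ the score $X$ is standard normal, and its derivative $2U-1$ has a finite second moment. Also, $H_n=12\bar W$ has a bounded first moment. As nothing depends on $\pi$, all of BW's Assumption A1 holds. So do parts (ii)–(iv) of their Assumption A2 as displayed.

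Now let $m_n=1/\log n$ and $B_n=\{n^{5/3}<\max_iW_i\le n^2\}$. Then
$$\mathrm P(B_n)=(1-n^{-11/5})^n-(1-n^{-11/6})^n\sim n^{-5/6},$$
and $n^{2/3}<\bar W\le n^2$ on $B_n$. Set $\widehat\beta=(m_n/(4\bar W))^{1/3}$ on $B_n$. Off $B_n$, let $\widehat\beta$ be the point of $[-1,1]$ nearest to $\bar X$. Part (i) of Assumption A2 holds with $\chi=3$, because
$$\mathbb E|\widehat\beta|^3\le\mathbb E|\bar X|^3+n^{-2/3}\,\mathrm P(B_n)=O(n^{-3/2}).$$

Conditionally on $W_1,\dots,W_n$, and uniformly on $B_n$, the estimator (4) is normal with mean $-m_n/2+O(n^{-2/3})$ and variance $(1+4\widehat\beta^2\bar W)/n=O(n^{-1/3})$. Its absolute value therefore lies in $[m_n/4,m_n]$ with conditional probability tending to one. Hence
$$n\,\mathrm{MSE}_n(\widehat\delta^{\rm MMSE})\ge(1+o(1))\frac{n^{1/6}}{16\log^2n}\to\infty .$$
In contrast, the competitor $\bar X$ has $h_n=X$ and $R_n=0$, and $n\,\mathrm{MSE}_n(\bar X)\le1$. Thus part (iii) cannot be read literally. $\square$

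## 4 Conclusion

The optimality of the minimum-MSE estimator follows from elementary moment calculations. The competitor needs only a remainder that vanishes uniformly in probability, and the cutoff needs no logarithmic margin. Integrability of the remainder matters only for the one-step estimator itself, where some condition beyond a first moment of the Hessian is necessary.

# APPENDIX

## A Main results

### A.1 Notation and assumptions

All $O(\cdot)$ and $o(\cdot)$ terms below are uniform over $\pi\in\Gamma$. We write $\|\cdot\|_2$ for the norm of $L^2(dy)$, and $\|X\|_\pi=(\mathbb E_\pi X^2)^{1/2}$ for a random variable $X$. Euclidean and spectral norms are denoted by $|\cdot|$. Let $p=f_\pi^{1/2}$ and $q=f_*^{1/2}$.

**Assumption A1.**

(i) $\epsilon n\to c\in(0,\infty)$.

(ii) $\delta_\pi-\delta_*=\langle\pi-\pi_*,\nabla_\pi\delta_*\rangle+o(\epsilon^{1/2})$.

(iii) $\|p-q\|_2=O(\epsilon^{1/2})$ and $\big\|p-q-\frac12\langle\pi-\pi_*,s\rangle q\big\|_2=o(\epsilon^{1/2})$.

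(iv) For every bounded sequence $u_n\in\mathcal T$,
$$\sup_{\pi\in\Gamma}\epsilon^{-1/2}\langle\pi-\pi_*,u_n\rangle=\|u_n\|_{\gamma_*}+o(1).$$

**Assumption A2.** For some $\chi>2$ and $\nu>0$:

(i) $\mathbb E_\pi|\widehat\eta-\eta_*|^\chi=O(n^{-\chi/2})$.

(ii) $\mathbb E_\pi|\nabla_\eta h_n^\circ(Y,\eta_*)|^2=O(1)$.

(iii) $\mathbb E_\pi H_n^{\chi/(\chi-2)}=O(1)$.

(iv) $\mathbb E_\pi|h_n^\circ(Y,\eta_*)|^{2+\nu}=O(1)$.

Relative to BW's Assumption A1, we have omitted the first condition of (ii), the second of (iii), the first of (iv), and all of (v).

### A.2 Proof of Theorem 1

Call a sequence $h=h_n$ *admissible* if $\mathbb E_*h=0$ and $\mathbb E_\pi|h|^\kappa=O(1)$ for some $\kappa>2$. Both the competitor's influence function and $h^\circ=h_n^\circ(\cdot,\eta_*)$ are admissible. Define
$$Z(h)=\sqrt n\,\Big(\delta_*-\delta_\pi+\frac1n\sum_{i=1}^nh(Y_i)\Big).$$

We use three lemmas, which hold under the assumptions of the theorem and are proved in Section A.3. The first gives the risk of the linear statistic.

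**Lemma A1.** *If $h$ is admissible, then $\sup_{\pi\in\Gamma}\|Z(h)\|_\pi^2=J_n(h)+o(1)=O(1)$.*

The second says that rare events carry a negligible part of this risk.

**Lemma A2.** *If $h$ is admissible and the events $A=A_{n,\pi}$ satisfy $\mathrm P_\pi(A)=o(1)$, then $\|Z(h)\mathbf 1_A\|_\pi=o(1)$.*

The third controls the effect of estimating $\eta_*$.

**Lemma A3.** *Let $r=\widehat\delta^{\rm MMSE}-\delta_*-\frac1n\sum_ih^\circ(Y_i)$. Then $\big\||r|\wedge m_n\big\|_\pi=o(n^{-1/2})$.*

**Proof of Theorem 1.** Put $M=\sqrt n\,m_n$, and take $n$ large enough that $M>1$. For either estimator, write $\sqrt n$ times its error as $Z+R$, where $Z$ is its linear statistic. Let
$$T=|Z+R|\,\mathbf 1\{|Z+R|\le M\},\qquad A=\{|R|>1\}\cup\{|Z|>M-1\}.$$
Then $n\,\mathrm{MSE}_n=\sup_{\pi\in\Gamma}\|T\|_\pi^2$, and pointwise
$$|Z|-|Z|\mathbf 1_A-(|R|\wedge1)\;\le\;T\;\le\;|Z|+(|R|\wedge M). \tag{A1}$$
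The upper bound holds because $T\le(|Z|+|R|)\wedge M$. The lower bound holds on $A$ because its left side is nonpositive there. Off $A$ nothing is trimmed and $|R|\le1$, so it is the triangle inequality.

For the minimum-MSE estimator, $Z=Z(h^\circ)$ and $R=\sqrt n\,r$. Apply Minkowski's inequality to the upper bound in (A1). Lemmas A1 and A3 give
$$n\,\mathrm{MSE}_n(\widehat\delta^{\rm MMSE})\le J_n(h^\circ)+o(1).$$

For the competitor, $Z=Z(h_n)$ and $R=R_n$. By Markov's inequality, (3) and Lemma A1,
$$\mathrm P_\pi(A)\le\mathbb E_\pi[R^2\wedge1]+\frac{\mathbb E_\pi Z^2}{(M-1)^2}=o(1).$$
Hence the lower bound in (A1), Lemma A2 and (3) give $\|Z\|_\pi\le\|T\|_\pi+o(1)$. By Lemma A1,
$$n\,\mathrm{MSE}_n(\widehat\delta)\ge J_n(h_n)-o(1).$$

Finally, $J_n(h^\circ)\le J_n(h_n)$, because $h_n$ satisfies (1). $\blacksquare$

### A.3 Proofs of the intermediate lemmas

**Proof of Lemma A1.** Apply Hölder's inequality with respect to the measure $(p-q)^2dy$, and use $(p-q)^2\le p^2+q^2$. This gives
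$$\|hp-hq\|_2^2\le\big(\mathbb E_\pi|h|^\kappa+\mathbb E_*|h|^\kappa\big)^{2/\kappa}\,\|p-q\|_2^{2-4/\kappa}=o(1). \tag{A2}$$

Since $\mathbb E_*h=0$, we have $\sqrt n\,\mathbb E_\pi h=\int(hp+hq)\cdot\sqrt n\,(p-q)\,dy$. Both factors are bounded in $L^2(dy)$. Up to $o(1)$ in that norm, the first equals $2hq$ by (A2), and the second equals $\frac12\sqrt n\,\langle\pi-\pi_*,s\rangle q$ by Assumption A1(iii). Therefore
$$\sqrt n\,\mathbb E_\pi h=\sqrt n\,\langle\pi-\pi_*,\mathbb E_*[hs]\rangle+o(1)=O(1). \tag{A3}$$
By (A2), (A3) and Assumption A1(ii),
$$\mathrm{Var}_\pi Z(h)=\|hp\|_2^2-(\mathbb E_\pi h)^2=\mathbb E_*h^2+o(1),$$
$$\mathbb E_\pi Z(h)=\sqrt n\,\langle\pi-\pi_*,u(h)\rangle+o(1).$$

For any sequence $u_n\in\mathcal T$, applying Assumption A1(iv) to $\pm u_n/\|u_n\|_{\gamma_*}$, with $0/0=0$, gives
$$\sup_{\pi\in\Gamma}|\langle\pi-\pi_*,u_n\rangle|=(1+o(1))\,\epsilon^{1/2}\|u_n\|_{\gamma_*}.$$
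The choice $u_n=\nabla_\pi\delta_*$ shows that $\sqrt n(\delta_\pi-\delta_*)=O(1)$, so $\mathbb E_\pi Z(h)=O(1)$ by (A3). The choice $u_n=u(h)$ then shows that
$$\sup_{\pi\in\Gamma}(\mathbb E_\pi Z(h))^2=\epsilon n\|u(h)\|_{\gamma_*}^2+o(1)=O(1).$$
Adding the variance completes the proof. $\blacksquare$

**Proof of Lemma A2.** Let $\xi_i=h(Y_i)-\mathbb E_\pi h$ and $S=n^{-1/2}\sum_i\xi_i$. By Lemma A1, $Z(h)-S=\mathbb E_\pi Z(h)$ is a bounded constant, so it suffices to treat $S$. Both $\sigma^2=\mathbb E_\pi\xi_1^2$ and $\mathbb E_\pi|\xi_1|^\kappa$ are bounded. Expand
$$S^2=\frac1n\sum_i\xi_i^2+V,\qquad V=\frac2n\sum_{i<j}\xi_i\xi_j .$$
The products $\xi_i\xi_j$ with $i<j$ are orthogonal, so $\mathbb E_\pi V^2\le2\sigma^4$. Hölder's inequality, applied to each $\xi_i^2\mathbf 1_A$ and to $V\mathbf 1_A$, gives
$$\mathbb E_\pi[S^2\mathbf 1_A]\le\big(\mathbb E_\pi|\xi_1|^\kappa\big)^{2/\kappa}\,\mathrm P_\pi(A)^{1-2/\kappa}+\sqrt2\,\sigma^2\,\mathrm P_\pi(A)^{1/2}=o(1).\qquad\blacksquare$$

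**Proof of Lemma A3.** Let $t=\widehat\eta-\eta_*$ and $g(y)=\nabla D(\eta_*)+\nabla_\eta h_n^\circ(y,\eta_*)$. By (2), $\mathbb E_*g=0$. The Cauchy–Schwarz inequality and Assumptions A1(iii) and A2(ii) give
$$|\mathbb E_\pi g|\le\big\||g|(p+q)\big\|_2\,\|p-q\|_2=O(n^{-1/2}).$$
The sample mean $\bar g$ therefore satisfies $\mathbb E_\pi|\bar g|^2\le|\mathbb E_\pi g|^2+n^{-1}\mathbb E_\pi|g|^2=O(1/n)$.

By Taylor's formula, there are constants $\rho,C>0$ such that $|r|\le|t||\bar g|+(C+H_n)|t|^2$ whenever $|t|\le\rho$. Enlarge $C$ so that $C\rho^2\ge\sup_nm_n$. Then, for every value of $t$,
$$|r|\wedge m_n\le|t||\bar g|+(C+H_n)|t|^2. \tag{A4}$$
By Hölder's inequality and Assumptions A2(i) and A2(iii), the right side has expectation at most
$$\big(\mathbb E_\pi|t|^2\,\mathbb E_\pi|\bar g|^2\big)^{1/2}+\big(\mathbb E_\pi(C+H_n)^{\chi/(\chi-2)}\big)^{1-2/\chi}\big(\mathbb E_\pi|t|^\chi\big)^{2/\chi}=O(1/n).$$
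Thus $\mathbb E_\pi(|r|\wedge m_n)^2\le m_n\,\mathbb E_\pi(|r|\wedge m_n)=O(m_n/n)=o(1/n)$. $\blacksquare$

**Remark.** Suppose that Assumption A2(iii) is weakened to $\mathbb E_\pi H_n=O(1)$. Since $x\mapsto x\wedge m_n$ is subadditive on $[0,\infty)$, only the term $H_n|t|^2$ in (A4) needs a new bound. With $a=\chi/(\chi+2)$, Hölder's inequality gives
$$\mathbb E_\pi\big(H_n|t|^2\wedge m_n\big)^2\le m_n^{2-a}\,(\mathbb E_\pi H_n)^a\,(\mathbb E_\pi|t|^\chi)^{1-a}=O(m_n^{2-a}n^{-a}).$$
This is $o(1/n)$ if $m_n=o(n^{-2/(\chi+4)})$, and in particular if $m_n=O(n^{-1/3})$. Under this additional restriction on the cutoff, Theorem 1 holds with only a first moment of $H_n$.
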